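# The Limit of Recycling: Pure Privacy Loss Is Nearly Linear in the Condition Number in High-Dimensional Distributed Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycled ADMM lowers the privacy loss of distributed training by computing half of its updates from earlier messages. We ask how far this or any other redesign can go. A fixed number of nodes, at least two, each hold $B$ samples in dimension $d$, and the pooled data is linearly separable with condition number $\kappa$. The nodes must agree on a linear classifier whose error at every node is at most a fixed constant below $1/2$. Their messages must jointly satisfy pure $\beta$-differential privacy. For $d\ge\kappa^3$ and sufficiently large $\kappa$ and $B/d$, we prove that every algorithm has $\beta=\Omega(\kappa d/B)$. We give an algorithm with $\beta=O(\kappa d\log^2\kappa/B)$ and $O(\sqrt\kappa)$ iterations, with no bound on local computation. A trusted curator needs only $\beta=O(d\log\kappa/B)$. The lower bound holds on data that can be classified without privacy after one exchange of vectors.

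## I. Introduction

Parties holding separate datasets often want one classifier that works for all of them. If the data cannot be pooled, they run a distributed algorithm, in which each node computes on its own samples and sends the results to other nodes.

Any message can disclose something about the samples behind it. Following Zhang, Khalili and Liu [1], [2], we require the whole sequence of messages to be $\beta$-differentially private, and call $\beta$ the total privacy loss. Private ADMM [3] pays for every iteration, and [2] improves the tradeoff by varying the penalty parameter. Recycled ADMM (R-ADMM) [1] makes every second iteration free. It attributes the accumulated loss to repeated use of the raw data. This suggests that enough recycling, together with fast convergence, might bring the loss close to that of a centralized algorithm.

Existing results do not decide this. For Lipschitz convex losses and $(\varepsilon,\delta)$-privacy, near-optimal rates without a trusted server are known [4], [5]. McGregor et al. [6] separate two-party from centralized privacy for inner products, and relate privacy to communication. Dagan and Feldman [7] prove lower bounds for linear classifiers under non-interactive local privacy. The closest work we know is by Haghifam et al. [8]. They show that two parties testing the best joint error of a halfspace under pure privacy incur a cost at least linear in $d$. For learning, a cost of this order is already paid by a curator [9]. We know of no earlier lower bound that exceeds the centralized cost on the class studied here and allows unrestricted interaction.

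This study determines the smallest total privacy loss up to a factor $\log^2\kappa$. The setting is separable data with a large condition number $\kappa$, a fixed number of nodes, a fixed error level below $1/2$, $d\ge\kappa^3$, and $B/d$ large. The loss is $\kappa d/B$ up to that factor, which is nearly $\kappa$ times the centralized cost. Since $O(\sqrt\kappa)$ iterations suffice, it is unattainably optimistic even to charge each of them the curator's entire cost. The datasets in our lower bound need just one data access per node if privacy is dropped. Repeated access is therefore not the only source of the loss.

Section II fixes the model. Section III gives the lower bound and Section IV the nearly matching algorithm. Section V draws the consequences for R-ADMM, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

A connected network has $N\ge2$ nodes. Node $i$ holds $D_i=\{(x_i^n,y_i^n)\}_{n=1}^B$, where $x_i^n\in\mathbb R^d$, $\|x_i^n\|\le\sqrt d$ and $y_i^n\in\{-1,1\}$. Dividing the features by $\sqrt d$ gives the normalization of [1]. Write $D_{all}=(D_1,\dots,D_N)$. Let $\mathrm{err}_i(f)$ be the fraction of samples in $D_i$ with $y_i^nf^Tx_i^n\le0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

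**Definition II.1.** $D_{all}$ belongs to $\mathscr D(\kappa)$ if

1. $\frac1B\sum_n x_i^n(x_i^n)^T\preceq I$ for every node $i$, and
2. some $f^*$ with $\|f^*\|^2\le\kappa$ satisfies $y_i^n(f^*)^Tx_i^n\ge1$ for all $i,n$.

An algorithm is *$p$-accurate* if, on every input in $\mathscr D(\kappa)$, its output $f\in\mathbb R^d$ satisfies $\max_i\mathrm{err}_i(f)\le p$ with probability at least $2/3$.

Section V shows that $\kappa$ bounds, up to a constant factor, the condition number of the corresponding regularized problem in [1].

### B. Differential Privacy

A distributed algorithm sends finitely many messages, of unrestricted number and length. Each message is computed by one node from its dataset, its own coins, public coins and earlier messages. Different nodes have independent private coins. The transcript $\pi$ consists of the public coins and all messages, and it determines the output.

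**Definition II.2** ([1], [2]). The algorithm is *$\beta$-differentially private* if changing one sample changes the probability of every set of transcripts by a factor of at most $e^\beta$. This is required for all inputs, including those outside $\mathscr D(\kappa)$.

Given the earlier messages, the law of a message depends only on its sender's data. Grouping these conditional laws by sender gives the familiar product form [6]: the transcript has density

$$\prod_{i=1}^N\ell_i(\pi,D_i)\tag{1}$$

with respect to its law on a fixed reference input. Changing $j$ samples of $D_i$ changes $\ell_i$ by a factor of at most $e^{j\beta}$. Statements about densities are meant almost everywhere.

### C. Recycled ADMM [1]

R-ADMM addresses regularized empirical risk minimization. With the logistic loss $\mathscr L(z)=\ln(1+e^{-z})$ and a quadratic regularizer, the objective is

$$O(f)=\sum_{i=1}^N\frac CB\sum_{n=1}^B\mathscr L(y_i^nf^Tx_i^n)+\frac\rho2\|f\|^2.\tag{2}$$

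Odd iterations solve perturbed local problems, and even iterations only post-process earlier messages. For features of norm at most one, [1, Theorem IV.1] bounds the loss of $2K$ iterations by

$$\max_i\sum_{k=1}^K\frac{2C}{B}\Big(\frac{1.4c_1}{\rho/N+2\eta V_i}+\alpha_i(k)\Big).\tag{3}$$

Here $c_1$ bounds $\mathscr L''$, $\eta$ is a sufficiently large penalty, $V_i$ is the degree of node $i$, and $\alpha_i(k)$ is the inverse noise scale.

### D. Centralized Benchmark

The following is the standard use of the exponential mechanism for learning [10], [11].

**Lemma II.1.** *For fixed $p\in(0,1/2)$ and all $\kappa\ge2$, a curator holding $D_{all}$ can be $p$-accurate with $\beta=O(d\log\kappa/B)$.*

*Proof.* Let $\mathscr F$ be a $\sqrt{p/2}$-net of the ball of radius $\sqrt\kappa$, with $\ln|\mathscr F|=O(d\log\kappa)$. The net point $f$ nearest to $f^*$ errs only when $|(f-f^*)^Tx|\ge1$, so its error is at most $p/2$ at every node. Sample from $\mathscr F$ with weights $\exp(-\frac{\beta B}2\max_i\mathrm{err}_i(f))$. This is $\beta$-differentially private and fails with probability at most $|\mathscr F|e^{-\beta Bp/4}$. ∎

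### E. Main idea

Node 2's data confines the classifier to a neighborhood of a subspace. Node 1 holds $M$ distinct samples, each repeated about $B/M$ times. They are almost orthogonal to the subspace: the useful component has relative size $\theta\approx\kappa^{-1/2}$. Without privacy, node 1 sends their sum and node 2 projects it.

If $\beta B/M$ is of order $d$, each distinct sample remains uncertain on the scale of its own length. The sum then has relative uncertainty about $M^{-1/2}$. This would be harmless if it were orthogonal to the subspace. However, node 1 does not know the subspace, and node 2 cannot afford to describe it. The useful component should therefore be lost when $M$ is a small multiple of $\kappa$. We prove that interaction cannot avoid this.

## III. A Lower Bound for All Distributed Algorithms

### A. Hiding a signal

Fix integers $q\ge8$ and $1\le M\le q^{1/3}$, and numbers $\theta,\delta\in(0,1]$. Draw the following independently:

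- $G,W\in\mathbb R^{q\times q}$ and $H\in\mathbb R^{q\times M}$, with i.i.d. standard Gaussian entries;
- $U\in\mathbb R^{q\times M}$, uniformly among matrices with orthonormal columns.

Node 1 receives $X=(U,Z)$ and node 2 receives $\tilde G$, where

$$Z=GU+\theta H,\qquad \tilde G=G+\delta\theta W.\tag{4}$$

Let $u_n,z_n$ denote the columns of $U,Z$. The pairs $(u_n,z_n)$ resemble real-valued learning-with-errors samples [12], with node 2 holding an approximate key. No computational assumption is used.

**Assumption 1:** The transcript has density $\ell_1(\pi,X)\,\ell_2(\pi,\tilde G)$. For each $\pi$, both factors are bounded above and away from zero. Replacing one pair $(u_n,z_n)$ changes $\ell_1$ by a factor of at most $e^{2q}$. Replacing $\tilde G$ changes $\ell_2$ by a factor of at most $e^{Mq}$.

**Lemma III.1** [Hiding]. *Under Assumption 1, let $\hat v\in\mathbb R^q$ and $a\in\mathbb R^M$ be unit vectors determined by $\pi$. For an absolute constant $c_0$,*

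$$\mathbb E(\hat v^THa)^2\le c_0\,q\Big(\theta\sqrt M+\delta^{-1}(M^3/q)^{1/5}\Big).$$

*Proof.* See Appendix A. ∎

The proof draws a second copy of node 1's input from the posterior. Privacy keeps the two copies quantitatively linearly independent, so a small change of $G$ can push their signals in opposite directions. Integrating by parts along this change shows that the signal keeps almost all of its variance. Integration by parts also underlies centralized privacy lower bounds [13]. Posterior copies, and the weak Gaussian observation that we add to control covariances, are standard tools in Bayesian inference; see [14].

### B. Privacy Analysis

Next we turn (4) into datasets. For $d\ge2q+1$, write the first $2q+1$ coordinates of a classifier as $(s,v,t)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$.

**Lemma III.2** [Embedding]. *For every $p\in(0,1/2)$ there are constants $\delta,c_2\in(0,1)$ and $c_3\ge1$ with the following property. For large $q$, $d\ge2q+1$ and $B\ge c_3q$, there are maps $X\mapsto D_1$ and $\tilde G\mapsto D_2$, and fixed datasets $D_3,\dots,D_N$, such that:*

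*(a) $D_1$ consists of $\lfloor B/M\rfloor$ copies of one sample computed from each pair $(u_n,z_n)$, together with fixed samples.*

*Moreover, (b) and (c) hold with probability $1-o(1)$ as $q\to\infty$, uniformly in the other parameters.*

*(b) $D_{all}\in\mathscr D(c_3/\theta^2)$, and a classifier with no errors can be computed from $\tilde G$ and $\sum_n(u_n,z_n)$.*

*(c) Let $f$ have error at most $p$ at nodes 1 and 2, and let $J\subseteq\{1,\dots,M\}$ index the samples in (a) that $f$ classifies correctly. Then $v\ne0$, $J\ne\emptyset$, and*

$$\frac{v^T}{\|v\|}\,H\,\frac{\mathbf 1_J}{\sqrt{|J|}}\ge c_2\sqrt q.$$

*Proof.* See Appendix B. ∎

**Theorem III.1** [Necessary Privacy Loss]. *For every $p\in(0,1/2)$ there are $c,c'>0$ such that the following holds whenever $N\ge2$, $\kappa\ge c'$, $d\ge c'$ and $B\ge c'd$. Every $p$-accurate, $\beta$-differentially private distributed algorithm satisfies*

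$$\beta\ge c\,\frac dB\,\min\{\kappa,d^{1/3}\}.\tag{5}$$

*Proof.* Set

$$q=\lfloor(d-1)/2\rfloor,\qquad\theta=\sqrt{c_3/\kappa},\qquad M=\lfloor c_4\min\{\kappa,q^{1/3}\}\rfloor,$$

where $c_4\in(0,1]$ is a small constant. For large $c'$ we have $\theta\le1$ and $M\ge1$. Suppose that $\beta\le Mq/B$.

Run the algorithm on the datasets of Lemma III.2. By (1) and part (a), one pair changes $\ell_1$ by a factor of at most $e^{\beta B/M}\le e^q$. The matrix $\tilde G$ changes $\ell_2$ by a factor of at most $e^{\beta B}\le e^{Mq}$.

After the output is known, let node 1 announce for each $n$ whether $n\in J$, flipping each answer independently with probability $1/(1+e^q)$. Answer $n$ depends only on the output and on $(u_n,z_n)$. Hence the extended transcript satisfies Assumption 1.

Let $\hat v=v/\|v\|$, and let $a$ be the normalized indicator of the announced set. Use fixed unit vectors when these are undefined. With probability at least $2/3-o(1)\ge1/2$, parts (b) and (c) hold, the output is accurate, and no answer is flipped. Then $\hat v^THa\ge c_2\sqrt q$, and Lemma III.1 gives

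$$c_2^2/2\le c_0\big(\sqrt{c_3c_4}+\delta^{-1}c_4^{3/5}\big).$$

This is false for small $c_4$. Thus $\beta>Mq/B$, which proves (5). ∎

## IV. A Nearly Matching Private Algorithm

The algorithm combines three known techniques: private mean estimation under a second-moment bound [15], multilevel bias reduction [16], which was applied to private gradients in [17], and accelerated stochastic approximation [18].

Let $[z]_L$ be $z$ clipped to $[-L,L]$. Given vectors $g_1,\dots,g_B\in\mathbb R^d$ with mean $\bar g$, the mechanism $\mathscr M_L$ samples $g$ with density proportional to $e^{-dL\psi(g)}$, where

$$\psi(g)=\max_{\|v\|\le1}\Big\{\frac1B\sum_{n}[v^Tg_n]_L-v^Tg\Big\}.$$

We make no claim about the time needed to sample from this density.

**Lemma IV.1.** *$\mathscr M_L$ is $(4dL^2/B)$-differentially private. If $\frac1B\sum_ng_ng_n^T\preceq I$, then $\mathbb E\|\mathscr M_L-\bar g\|^2\le120/L^2$.*

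*Proof.* See Appendix C. ∎

Set

$$\epsilon=\frac p{11000N},\quad R=\sqrt\kappa\ln\frac1\epsilon,\quad K=\Big\lceil\frac R{\sqrt\epsilon}\Big\rceil,\quad S=\Big\lceil\log_2\frac R\epsilon\Big\rceil,$$

$$L_j=2^j\sqrt{K(S+1)/\epsilon},\qquad\beta=30K(S+1)L_0^2\,d/B.\tag{6}$$

**Algorithm 1.**

1. Draw independent public bits $\chi_j(k)$ with mean $4^{-j}$, for $1\le j\le S$ and $1\le k\le K$. They determine which calls to $\mathscr M$ each node will make. If the privacy losses of one node's calls sum to more than $\beta$, output $0$ and stop.
2. Set $f(0)=b(0)=0$. For $k=1,\dots,K$, with $\gamma_k=2/(k+1)$:
   - Set $\tilde f(k)=(1-\gamma_k)f(k-1)+\gamma_kb(k-1)$.
   - Node $i$ computes its $B$ logistic-loss gradients at $\tilde f(k)$. It releases
   $$\hat g_i(k)=\mathscr M_{L_0}+\sum_{j:\,\chi_j(k)=1}4^j\big(\mathscr M_{L_j}-\mathscr M_{L_{j-1}}\big),$$
   using an independent call on these gradients for each occurrence of $\mathscr M$.
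   - The nodes relay these vectors through the network and compute their average $\hat g(k)$.
   - Let $b(k)$ be the projection of $b(k-1)-k\hat g(k)$ onto the ball of radius $R$. Set $f(k)=(1-\gamma_k)f(k-1)+\gamma_kb(k)$.
3. Output $f(K)$.

**Theorem IV.1** [Sufficient Privacy Loss]. *Fix $N$ and $p\in(0,1/2)$. For all $d$, $B$ and $\kappa\ge2$, Algorithm 1 is $p$-accurate, uses $K=O(\sqrt\kappa)$ iterations, and is $\beta$-differentially private with $\beta=O(\kappa d\log^2\kappa/B)$.*

*Proof.* See Appendix D. ∎

## V. Comparison

### A. Privacy loss and iteration count

The table assumes fixed $N$ and $p$, $d\ge\kappa^3$, and large $\kappa$ and $B/d$. The first row is Algorithm 1 with exact gradients. We have not optimized any constants.

| Setting | Iterations | Total privacy loss |
|---|---|---|
| No privacy | $O(\sqrt\kappa)$ | not bounded |
| Trusted curator | not applicable | $O(d\log\kappa/B)$ |
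| Any distributed algorithm | any number | $\Omega(\kappa d/B)$ |
| Algorithm 1 | $O(\sqrt\kappa)$ | $O(\kappa d\log^2\kappa/B)$ |

By Lemma III.2(b), the hard datasets are solved without privacy, with high probability, by one vector from node 1 and one reply. Thus (5) does not come from a need for many iterations or many transmitted vectors.

### B. Consequences for R-ADMM

Take $N=2$ and $\rho=C/(200\kappa)$ in (2). In the normalization of [1], this $\rho$ is divided by $d$. On $\mathscr D(\kappa)$, each local objective is $(\rho/2)$-strongly convex and $(C/4+\rho/2)$-smooth, so its condition number is at most $1+100\kappa$. Also,

$$\min O\le O(4f^*)\le2Ce^{-4}+8\rho\kappa<0.08C.$$

If $O(f)\le\min O+0.2C$, each node has average loss at most $0.28$, and hence error at most $0.28/\ln2<0.41$. Theorem III.1 with $p=0.41$ therefore applies to every algorithm that solves (2) to this accuracy with probability $2/3$ throughout $\mathscr D(\kappa)$.

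In particular, under the conditions of that theorem, no choice of parameters that reaches this accuracy can bring (3) below (5). Longer runs of recycled updates, correlated noise and sharper privacy accounting cannot cross (5) either. This statement concerns a common classifier, such as an average of the broadcast iterates. It does not concern the loss of each node's own iterate on its own data. We do not determine whether R-ADMM itself attains (5).

## VI. Conclusion

For a fixed network and error level, with $d\ge\kappa^3$ and large $\kappa$ and $B/d$, agreeing on a linear classifier for separable data costs $\kappa d/B$ in pure privacy loss, up to a factor $\log^2\kappa$. No recycling scheme can close the resulting gap to a trusted curator. For $\kappa>d^{1/3}$ our lower bound stays at $\Omega(d^{4/3}/B)$ and is not claimed to be tight. The argument does not cover $(\varepsilon,\delta)$-privacy or nonlinear output classifiers.

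## Appendix A: Proof of Lemma III.1

Here $\lesssim$ hides absolute constants. Put $\tau=(M^3/q)^{1/5}\le1$. We use the standard bounds $\mathbb E\|G\|^4,\mathbb E\|W\|^4,\mathbb E\|H\|^4\lesssim q^2$ [19]. Although $a$ may depend on $H$, we have

$$\mathbb E\|Ha\|^2\le q+\mathbb E\|H^TH-qI\|_F\le q+M\sqrt{2q}\le3q.\tag{7}$$

**Step 1: a weak extra observation.** For $\nu\ge0$ let $\omega=\sqrt\nu\,Ha+\xi$, with an independent $\xi\sim\mathcal N(0,I_q)$. Define

$$Q_\nu=\mathrm{Cov}(Ha\mid G,\pi,\omega),\qquad e(\nu)=\mathbb E\operatorname{tr}Q_\nu.$$

Increasing $\nu$ by $\nu'$ is equivalent to adding an independent observation with parameter $\nu'$. Using the best linear estimator for that observation gives

$$e(\nu)-e(\nu+\nu')\ge\nu'\,\mathbb E\operatorname{tr}\big[Q_\nu^2(I+\nu'Q_\nu)^{-1}\big].$$

So $e$ is nonincreasing. Letting $\nu'\downarrow0$ shows that $-e'(\nu)\ge\mathbb E\|Q_\nu\|_F^2$ almost everywhere. Since $e(0)\le3q$, we can fix $\nu\in(0,\tau)$ such that $Q=Q_\nu$ satisfies

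$$\mathbb E\|Q\|_F^2\le3q/\tau.\tag{8}$$

Let $\mu=\mathbb E[Ha\mid G,\pi,\omega]$.

**Step 2: a posterior copy.** Suppress $\pi$ and $\omega$ in the notation. Regard $H=(Z-GU)/\theta$ as a function of $(X,G)$, and put

$$V(H)=\tfrac12\|H\|_F^2+\tfrac12\|\omega-\sqrt\nu Ha\|^2,\qquad\bar\ell_2(G)=\mathbb E_W\,\ell_2(G+\delta\theta W).$$

The density of $(X,G)$ given $(\pi,\omega)$ is proportional to

$$e^{-\|G\|_F^2/2}\,\bar\ell_2(G)\,\ell_1(X)\,e^{-V(H)}.$$

The reference measure is uniform in $U$ and Lebesgue in $Z$ and $G$. Let $\Phi(G)=\int\ell_1(X)e^{-V(H)}\,dX$.

Given $(G,\pi,\omega)$, draw an independent copy $X'=(U',Z')$ of $X$. Put $H'=(Z'-GU')/\theta$ and $\Delta=(H-H')a$. Then $H'$ has the same law as $H$, and

$$\mathbb E[\Delta\Delta^T\mid G,\pi,\omega]=2Q.\tag{9}$$

The density of $G$ given $(X,X',\pi,\omega)$ is

$$P(G)\propto e^{-\|G\|_F^2/2}\,\frac{\bar\ell_2(G)}{\Phi(G)}\,e^{-V(H)-V(H')}.\tag{10}$$

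It is positive and smooth, because $\bar\ell_2$ and $\Phi$ integrate bounded positive functions against Gaussian kernels.

**Step 3: the copies are linearly independent.** Let $\Gamma=[U\;U']$, and let $\sigma_n$ be the distance from its $n$-th column to the span of the other $2M-1$ columns. By symmetry, take $n\le M$. Condition on $G,\pi,\omega,H,X'$ and the other columns of $U$.

Then $u_n$ lies on the unit sphere in the orthogonal complement of those $M-1$ columns. Its density relative to the uniform law is proportional to $\ell_1(U,GU+\theta H)$. Varying $u_n$ changes only one pair, so this density is at most $e^{2q}$.

The squared projection of a uniform unit vector in $\mathbb R^l$ onto a fixed $k$-dimensional subspace is at most $zk/l$ with probability at most $(ez)^{k/2}$, for $z<1$ [20, Lemma 2.2]. Here $l\le q$ and $k\ge q-2M+1\ge q/2$. Therefore

$$\Pr(\sigma_n^2\le x)\le e^{2q}(2ex)^{q/4}=(2e^9x)^{q/4}.$$

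Since $q\ge8$, integration gives $\mathbb E\sigma_n^{-2}\le4e^9$. In particular, $\Gamma$ has full column rank almost surely.

Let $w$ be the shortest vector satisfying

$$U^Tw=a,\qquad U'^Tw=-a.\tag{11}$$

It is determined by $(X,X',\pi)$. The diagonal entries of $(\Gamma^T\Gamma)^{-1}$ are the numbers $\sigma_n^{-2}$, so

$$\mathbb E\|w\|^2\le2\,\mathbb E\operatorname{tr}(\Gamma^T\Gamma)^{-1}\lesssim M.\tag{12}$$

**Step 4: the score of (10).** Let $\bar W=\mathbb E[W\mid G,\pi]$. Differentiating the Gaussian kernels gives

$$\theta\nabla\ln\bar\ell_2=\bar W/\delta,\qquad\theta\nabla\ln\Phi=\mathbb E[\nabla V(H)U^T\mid G,\pi,\omega].$$

Let $Y=\theta\nabla\ln(\bar\ell_2/\Phi)$, which is a function of $(G,\pi,\omega)$. Then

$$\theta\nabla\ln P=-\theta G+Y+\nabla V(H)U^T+\nabla V(H')U'^T.$$

Since $\nabla V(H)a=(1+\nu)Ha-\sqrt\nu\,\omega$, equation (11) yields

$$\theta(\nabla\ln P)\,w=(1+\nu)\Delta-\theta Gw+Yw.\tag{13}$$

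We bound $Y$ in the Schatten norm $\|Y\|_4=\|YY^T\|_F^{1/2}$. Given $(G,\pi)$, the law of $W$ has density at most $e^{Mq}$ relative to the standard Gaussian law. For each fixed matrix $T$, Jensen's inequality gives $\langle T,\bar W\rangle\le Mq+\|T\|_F^2/2$. Hence $\|\bar W\|_F^2\le2Mq$, and

$$\mathbb E\|\bar W\|_4^4\le2Mq\,\mathbb E\|\bar W\|^2\le2Mq\,\mathbb E\|W\|^2\lesssim Mq^2.$$

The matrix $\nabla V(H)U^T=(H-\sqrt\nu\,\xi a^T)U^T$ has rank at most $M$ and operator norm at most $\|H\|+\|\xi\|$. Applying Jensen's inequality to its conditional expectation, we obtain

$$\mathbb E\|Y\|_4^4\lesssim\delta^{-4}Mq^2.\tag{14}$$

**Step 5: the last two terms of (13) are small.** By Cauchy–Schwarz, (12) and $\|\Delta\|\le\|H\|+\|H'\|$,

$$\theta\,\mathbb E|\Delta^TGw|\lesssim\theta\sqrt M\,q.\tag{15}$$

By (9), (8) and (14),

$$\mathbb E\|Y^T\Delta\|^2=2\,\mathbb E\operatorname{tr}(YY^TQ)\lesssim\delta^{-2}(Mq^3/\tau)^{1/2}.$$

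Together with (12) and the definition of $\tau$, this gives

$$\mathbb E|\Delta^TYw|\lesssim\delta^{-1}(M^3q^3/\tau)^{1/4}=\delta^{-1}\tau q.\tag{16}$$

**Step 6: integration by parts.** Fix $(X,X',\pi,\omega)$ and consider the vector field $G\mapsto\Delta w^T$. We have

$$\theta\Delta=(Z-Z')a-G(U-U')a.$$

By (11), the divergence of the field is $-q\,w^T(U-U')a/\theta=-2q/\theta$.

The bounds above show that $P\Delta w^T$ and its divergence are integrable in $G$, for almost every value of the conditioning variables. The divergence of $P\Delta w^T$ thus integrates to zero. Using (13) and averaging,

$$2q=(1+\nu)\,\mathbb E\|\Delta\|^2-\theta\,\mathbb E[\Delta^TGw]+\mathbb E[\Delta^TYw].$$

By (9), (15), (16) and $\nu\le\tau$, it follows that

$$q-\mathbb E\operatorname{tr}Q\lesssim q\big(\theta\sqrt M+\delta^{-1}\tau\big).$$

Finally, $\hat v$ is determined by $\pi$, and $\mathbb E\|\mu\|^2=\mathbb E\|Ha\|^2-\mathbb E\operatorname{tr}Q$. By (7) and (8),

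$$\mathbb E(\hat v^THa)^2\le\mathbb E\|\mu\|^2+\mathbb E\|Q\|_F\le(q-\mathbb E\operatorname{tr}Q)+M\sqrt{2q}+\sqrt{3q/\tau}.$$

The last two terms are $O(\tau q)$, because $1\le M^3=\tau^5q$. ∎

## Appendix B: Proof of Lemma III.2

Constants in this appendix depend only on $p$. Put $\varepsilon=1/2-p$.

**Fixed vectors.** For large $q$ there are $m=O(q)$ vectors $r_1,\dots,r_m\in\mathbb R^{2q}$ such that

- (R1) $\|r_j\|\le2\sqrt q$ for all $j$, and $\frac1m\sum_jr_jr_j^T\preceq4I$;
- (R2) for every $b\in\mathbb R^{2q}$, fewer than $\varepsilon m$ indices satisfy $|r_j^Tb|<\varepsilon\|b\|/2$.

Indeed, take independent standard Gaussian vectors, with $m$ a large multiple of $q/\varepsilon^2$. Gaussian norm bounds give (R1) with probability $1-o(1)$. The slabs in (R2) have Gaussian measure below $0.4\varepsilon$ and form a class of VC dimension $O(q)$. The expected uniform deviation of their empirical measures is at most an absolute constant times $\sqrt{q/m}$ [19, Section 8.3]. So (R2) holds with probability at least $1/2$.

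Choose a constant $L$ with $\Pr(|\mathcal N(0,1)|\le L)^m\ge e^{-q/1000}$, and set

$$\lambda=\frac1{4(2L+1)},\qquad\delta=\frac{\varepsilon\lambda}{40},\qquad c_2=\frac{\varepsilon\lambda}4.$$

**The datasets.** Define the linear map

$$Af=\Big(\delta^{-1}\big(s+\tilde G^Tv/\sqrt q\big),\ \theta v\Big).$$

All labels are $+1$, and we describe samples by linear forms in $f$. Node 2 uses the $2m$ forms $t\pm r_j^TAf$. Node 1 uses the $M$ forms

$$\phi_n(f)=\sqrt M\big(u_n^Ts+z_n^Tv/\sqrt q\big)-\lambda t.$$

Each of these nodes repeats its whole list as often as fits in $B$ places, and fills the remaining places with the form $t$. All other nodes use only $t$.

A form $\phi$ becomes the feature vector $x$ with $f^Tx=\sigma\phi(f)$, for a small constant $\sigma$ chosen below. A vector of norm above $\sqrt d$ is replaced by $0$. This proves (a).

Let $\tilde H=H-\delta WU$, with columns $\tilde h_n$. Its entries are i.i.d. $\mathcal N(0,1+\delta^2)$, and $Z=\tilde GU+\theta\tilde H$. Hence

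$$\phi_n(f)=\sqrt M\Big(u_n^T\big(s+\tilde G^Tv/\sqrt q\big)+\theta\,\tilde h_n^Tv/\sqrt q\Big)-\lambda t.\tag{17}$$

With probability $1-o(1)$,

$$\|G\|,\ \|W\|,\ \|H\|\le3\sqrt q.\tag{18}$$

On this event, $\|Z\|,\|\tilde G\|\le6\sqrt q$ and $\|A\|=O(1)$. The mean square of node 1's forms is at most $2\|U^Ts+Z^Tv/\sqrt q\|^2+2t^2$. That of node 2's forms is at most $t^2+4\|Af\|^2$. Both are $O(\|f\|^2)$, and every individual form has norm $O(\sqrt q)$. For a small constant $\sigma$, condition 1 of Definition II.1 therefore holds and no vector is replaced.

**Proof of (b).** The vector

$$h=\frac{\sum_n\tilde h_n}{\sqrt{M(1+\delta^2)}}$$

is standard Gaussian. It is determined by $\tilde G$ and $\sum_n(u_n,z_n)$. Let $\zeta$ be its projection onto the convex set

$$\mathscr K=\{b\in\mathbb R^q:\ |r_j^T(0,b)|\le2L\sqrt q\ \text{ for all }j\}.$$

Šidák's inequality [21] states that an intersection of symmetric slabs has Gaussian measure at least the product of their measures. By (R1), $\Pr(h\in\mathscr K)\ge e^{-q/1000}$.

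The distance to $\mathscr K$ is 1-Lipschitz, so Gaussian concentration bounds its mean by $\sqrt{q/500}$. With probability $1-o(1)$, we thus have $\|h-\zeta\|\le0.1\sqrt q$ and $0.9\sqrt q\le\|h\|\le2\sqrt q$. Since $0\in\mathscr K$, this gives

$$\|\zeta\|\le\|h\|,\qquad h^T\zeta\ge\|\zeta\|^2\ge0.64q.$$

For each $n$, write $\sqrt{M/(1+\delta^2)}\,\tilde h_n=h+b_n$. Here $b_n\sim\mathcal N(0,(M-1)I)$ is independent of $h$. By Chebyshev's inequality and a union bound, all $|b_n^T\zeta|$ are at most $0.1q$, except with probability $100M^2/q=o(1)$. Then $\sqrt M\,\tilde h_n^T\zeta\ge q/2$ for all $n$.

Define $f^\circ$ by

$$v^\circ=\frac\zeta{\theta\sqrt q},\qquad s^\circ=-\frac{\tilde G^Tv^\circ}{\sqrt q},\qquad t^\circ=2L+1.$$

By (17), $\phi_n(f^\circ)\ge1/4$ for all $n$. Since $Af^\circ=(0,\zeta/\sqrt q)$, every other form is at least $1$ at $f^\circ$. So $f^*=4f^\circ/\sigma$ has margin at least $1$ and norm $O(1/\theta)$. This proves (b) for large $c_3$.

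**Proof of (c).** Assume (18). For large $c_3$, the filler samples are a small fraction of each dataset. Thus $f$ errs on at most a fraction $p+\varepsilon/2=(1-\varepsilon)/2$ of each node's list. In particular, $|J|\ge M/2$.

At node 2, both forms $t\pm r_j^TAf$ are positive for at least $\varepsilon m$ indices $j$. By (R2), one of these indices satisfies $\varepsilon\|Af\|/2\le|r_j^TAf|<t$. Hence $t>0$ and

$$\big\|s+\tilde G^Tv/\sqrt q\big\|\le2\delta t/\varepsilon,\qquad\theta\|v\|\le2t/\varepsilon.\tag{19}$$

Put $a=\mathbf 1_J/\sqrt{|J|}$. Sum (17) over $n\in J$ and divide by $\sqrt{M|J|}$:

$$(Ua)^T\Big(s+\frac{\tilde G^Tv}{\sqrt q}\Big)+\frac\theta{\sqrt q}\,v^T(H-\delta WU)a>\frac{\lambda t}{\sqrt2}.$$

By (18) and (19), the first term and the term containing $W$ together contribute at most $8\delta t/\varepsilon=\lambda t/5$. Therefore $\theta\,v^THa/\sqrt q\ge\lambda t/2>0$. This shows $v\ne0$. By (19), $\lambda t/2\ge c_2\theta\|v\|$, which proves (c). ∎

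## Appendix C: Proof of Lemma IV.1

For every input, $\psi(g)\ge\|g\|-L$, so the density is well defined. Changing one vector changes $\psi$ by at most $2L/B$. Accounting for the normalizing constant, the privacy loss is at most $4dL^2/B$.

Now assume the second-moment bound. Since $|[z]_L-z|\le z^2/L$, we have $|\psi(g)-\|g-\bar g\||\le1/L$. Put $r=L\|g-\bar g\|$. The output density is at most $e^{2d}$ times the probability density proportional to $e^{-dr}$.

Under the latter density, $dr$ is Gamma distributed with shape $d$ and scale $1$, so $e^{dr/2}$ has mean $2^d$. For the output, therefore, $\mathbb Ee^{dr/2}\le(2e^2)^d$. Jensen's inequality gives $\mathbb Ee^{r/2}\le2e^2$. Since $r^2\le8e^{r/2}$, we conclude that $\mathbb Er^2\le16e^2<120$. ∎

## Appendix D: Proof of Theorem IV.1

**Privacy.** Condition on the public bits. A sample enters only the calls of its own node, and step 1 limits their total loss to $\beta$. Adaptive composition gives $\beta$-differential privacy. By (6), $\beta=30K^2(S+1)^2d/(\epsilon B)$, which has the stated order.

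By Lemma IV.1, the expected total loss of one node's planned calls is

$$\frac{4dK}B\Big(L_0^2+\sum_{j=1}^S4^{-j}(L_j^2+L_{j-1}^2)\Big)\le\frac\beta6.$$

So step 1 stops the algorithm with probability at most $1/6$. It remains to show that the algorithm without this test fails with probability at most $1/6$.

**Gradient errors.** Let $F$ be the average logistic loss over all $NB$ samples. On $\mathscr D(\kappa)$ it is convex and $\frac14$-smooth. Since $|\mathscr L'|\le1$, each node's sample gradients satisfy the second-moment bound in Lemma IV.1. The point $f^\dagger=\ln(1/\epsilon)f^*$ has $\|f^\dagger\|\le R$ and $F(f^\dagger)\le\epsilon$.

Condition on the randomness used in iterations before $k$. The mean of $\hat g_i(k)$ telescopes to $\mathbb E\mathscr M_{L_S}$, so its bias is at most $\sqrt{120}/L_S$. Its $S+1$ terms are independent. The first has variance at most $120/L_0^2$. The term of level $j$ has second moment at most

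$$4^j\cdot2\big(120/L_j^2+120/L_{j-1}^2\big)=1200/L_0^2.$$

By convexity of the norm, $e_k=\hat g(k)-\nabla F(\tilde f(k))$ satisfies, conditionally,

$$\|\mathbb Ee_k\|\le\frac{11\epsilon}R,\qquad\mathbb E\|e_k\|^2\le\frac{1200(S+1)}{L_0^2}=\frac{1200\epsilon}K.\tag{20}$$

**Convergence.** Put

$$A_k=\frac{k(k+1)}2,\qquad E_k=A_k\big(F(f(k))-F(f^\dagger)\big)+\frac12\|b(k)-f^\dagger\|^2.$$

We have $A_k\gamma_k=k$, $A_k(1-\gamma_k)=A_{k-1}$ and $A_k\gamma_k^2\le2$. Smoothness and convexity at $\tilde f(k)$ give

$$A_kF(f(k))\le A_{k-1}F(f(k-1))+kF(f^\dagger)+k\langle\nabla F(\tilde f(k)),b(k)-f^\dagger\rangle+\tfrac14\|b(k)-b(k-1)\|^2.$$

The projection step gives

$$k\langle\hat g(k),b(k)-f^\dagger\rangle\le\tfrac12\Big(\|b(k-1)-f^\dagger\|^2-\|b(k)-f^\dagger\|^2-\|b(k)-b(k-1)\|^2\Big).$$

Combine these with

$$-k\langle e_k,b(k)-b(k-1)\rangle\le k^2\|e_k\|^2+\tfrac14\|b(k)-b(k-1)\|^2$$

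to obtain

$$E_k\le E_{k-1}+k^2\|e_k\|^2-k\langle e_k,b(k-1)-f^\dagger\rangle.$$

Sum over $k$ and take expectations. Using (20), $\|b(k-1)-f^\dagger\|\le2R$ and $\sum_{k\le K}k^2\le KA_K$, we get

$$\mathbb EF(f(K))\le\epsilon+\frac{R^2}{K^2}+1200\epsilon+22\epsilon\le1224\epsilon.$$

Every $f$ satisfies $\max_i\mathrm{err}_i(f)\le NF(f)/\ln2$. By Markov's inequality, the failure probability is at most $1224N\epsilon/(p\ln2)<1/6$. ∎
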